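# ROBUST ESTIMATORS BASED ON FINITELY MANY MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal bounded influence estimator of a $p$-dimensional parameter changes with the efficiency criterion and with the norm of the influence function. This paper asks how well a single set of $M$ moment conditions can serve all these choices. For models with a sub-Gaussian score, large $p$ and $M\ge p^{12}$, the unavoidable inflation of the sensitivity is of order $\max\{1,\sqrt p/\log M\}$. When the score is a scalar residual times an independent Gaussian vector, and $M$ grows faster than any power of $p$, the limiting trade-off between efficiency and robustness is found exactly. If $\log M\sim\lambda\sqrt p$, it is given by Hampel's problem restricted to score functions with no frequencies above $2\lambda/\pi$. We also treat arbitrary functions of $M$ fixed moments in the Gaussian location model, with $\log p\ll\log M\ll\sqrt p$ and the mean in a ball of suitable radius. Their minimax asymptotic bias under contamination $\varepsilon<1/2$ is asymptotic to

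$$\frac{\pi\sqrt p}{2\log M}\,\arcsin\frac{\varepsilon}{1-\varepsilon}.$$

JEL No. C13

Keywords: Robust estimation, Influence function, Generalized method of moments, Minimax bias.

## 1. Introduction

In classical estimation theory a few sample averages serve every purpose. The $p$ components of the average likelihood score lead to an estimator that is asymptotically efficient for every quadratic loss. An agency that publishes these averages need not know which functions of the parameter will interest its readers.

This property is lost once robustness is required. Hampel (1968) minimized the asymptotic variance of a scalar estimator subject to a bound on its influence function (IF). Multi-dimensional versions were developed by Krasker and Welsch (1982) and Hampel et al. (1986). Peracchi (1988) characterized the solution when the mean square error is measured in an arbitrary metric $Q$ and the IF in an arbitrary metric $B$. The optimal score depends on both matrices, and the theory does not say how to choose them.

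The choice matters a great deal when $p$ is large. In the Gaussian location model, any given normalized linear combination of the parameters can be estimated with sensitivity $(\pi/2)^{1/2}$. Yet Peracchi's Proposition 2 implies that every regular M-estimator has sensitivity at least $\sqrt p$ for some such combination.

An econometrician would respond by adding moment conditions. Given $M>p$ of them, each user can select the generalized method of moments (GMM) estimator [Hansen (1982)] that suits his or her own $Q$ and $B$. In this paper we determine how much can be gained in this way. There are three main results.

The first gives the order of magnitude for all models with a sub-Gaussian score. For large $p$ and $M\ge p^{12}$, the best system of $M$ moments reduces the factor $\sqrt p$ to one of order $\max\{1,\sqrt p/\log M\}$. The number of moments that is necessary and sufficient to remove the effect of the dimension is therefore exponential in $\sqrt p$.

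The second gives the exact limiting trade-off between efficiency and robustness. It assumes that the score is a scalar residual times an independent Gaussian vector, and that $\log M/\log p\to\infty$. The best system of $M$ moments then behaves like an ideal low-pass filter with cut-off frequency

$$\omega_p=\frac{2\log M}{\pi\sqrt p}.\tag{1}$$

Hampel's problem acquires one new constraint, namely that the score function contain no higher frequencies.

The third drops both the differentiability of the estimator and the assumption that contamination is infinitesimal. It concerns the Gaussian location model, with $\log p\ll\log M\ll\sqrt p$ and the mean in a ball whose radius is at least $\pi/(2\omega_p)$ and is $o(\sqrt p)$. The minimax bias over all functions of $M$ fixed moments is then asymptotic to $\omega_p^{-1}\arcsin[\varepsilon/(1-\varepsilon)]$.

Earlier statistical work does not quantify the role of $M$ in this problem. Ronchetti and Trojani (2001) make a given set of moment conditions robust. He and Simpson (1993) show that locally linear estimators can be far from minimax in bias. In the Gaussian location model, Tukey's median has a bias bound free of $p$ [Donoho and Gasko (1992), Chen, Gao and Ren (2018)], but it uses the probabilities of all half-spaces, and the usual discretization needs a number of them exponential in $p$. The algorithms of Diakonikolas et al. (2016, 2022) and Lai, Rao and Vempala (2016) choose new moments repeatedly after seeing the data, and so fall outside our framework. Lower bounds for procedures that see only noisy expectations are given by Diakonikolas, Kane and Stewart (2017) and, for non-adaptive classification, by Dagan and Feldman (2020). Our bounds hold even if the moments are known exactly.

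The closest mathematical antecedents lie in the geometry of normed spaces. Our lower bounds sharpen the argument behind Pisier's (1980) logarithmic bound on the K-convexity constant. Bourgain (1984) showed that this bound has the right order, by an example in which the quantity $\exp(O(\sqrt p))$ already appears [see Iyer et al. (2020) for an account of both results]. Our construction combines tensor expansions, as in Krivine (1979), with rank reduction by random projection, as in Lee and Shraibman (2009). To our knowledge the link with robust estimation, the exact constants, the band-limited form of Hampel's problem and the bias formula are new.

Section 2 sets up the problem. Section 3 treats general models, and Section 4 derives the exact trade-off. Section 5 deals with finite contamination and records a consequence for Pisier's inequality. Section 6 discusses limitations. The proofs are collected in the Appendix.

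We write $\|x\|$ for the Euclidean norm, $\|x\|_B=(x'Bx)^{1/2}$ for a positive definite (p.d.) matrix $B$, and $\|\psi\|_\infty$ for the supremum of $|\psi|$. The letter $h$ denotes an $N(0,I_p)$ vector independent of the data, and $c$ a unit vector. Logarithms are natural. Constants $C$ may change from line to line, and are absolute unless stated otherwise.

## 2. The statistical model and the class of moment estimators

The observations are independent copies of a random element $z$. The assumed model $\{F_\theta\}$ is a regular parametric model with $\theta\in\mathbb R^p$. We work at a fixed point $\theta_0$, and write $E$ for expectation and $s=s(z)$ for the likelihood score at that point. After a linear change of parameter,

$$Es=0,\qquad Ess'=I_p.$$

A *moment system* of size $M$ is a square integrable function $g(z)$ with at most $M$ components. Let $V(g)$ be the linear span of the components of $g-Eg$. A regular GMM estimator that matches the sample average of $g$ to its expectation under $F_\theta$ has an IF of the form

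$$\eta(z)=A\,[g(z)-Eg],\qquad E\,\eta s'=I_p.\tag{2}$$

Every function of this form is the IF of such an estimator [1]. Moment conditions $g(z,\theta)$ that depend smoothly on the parameter also lead to (2), with $g=g(\cdot,\theta_0)$. In Sections 2–4 we identify an estimator with its IF. Its asymptotic variance and its sensitivity are

$$AV(\eta)=E\,\eta\eta',\qquad \gamma^*(\eta,B)=\sup_z\|\eta(z)\|_B.$$

There are two benchmarks. The Cramér–Rao bound gives $\operatorname{trace}[Q\,AV(\eta)]\ge\operatorname{trace}Q$. The bound in Peracchi (1988, Proposition 2) gives

$$\gamma^*(\eta,B)\ \ge\ \frac{\operatorname{trace}B}{E\|s\|_B}\ \ge\ (\operatorname{trace}B)^{1/2}.\tag{3}$$

We judge a moment system by how close it lets every user come to these benchmarks.

**DEFINITION 1:** A moment system $g$ *attains* the pair $(v,b)$ if, for all p.d. matrices $Q$ and $B$, some $\eta$ of the form (2) satisfies

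$$\operatorname{trace}[Q\,AV(\eta)]\le v\operatorname{trace}Q,\qquad \gamma^*(\eta,B)\le b\,(\operatorname{trace}B)^{1/2}.$$

The infimum of the $b$ for which some system of size $M$ attains $(\infty,b)$ is denoted by $b_M$.

The most demanding user is one who cares about a single linear combination $c'\theta$ (Lemma 1 in the Appendix). Thus $b_M$ is also the smallest sensitivity that $M$ moments can guarantee for every such combination.

By (3), $b_M\ge1$ for all $M$. If $M=p$, there is at most one $\eta$ of the form (2). It has to serve all users, and (3) with $B=I_p$ gives $b_p\ge\sqrt p$.

## 3. The sensitivity and the number of moments

Define

$$\sigma(M)=\frac4\pi\operatorname{arsinh}\sqrt M,\qquad \kappa(M)=\sigma(M)+\frac4\pi.$$

Both quantities equal $(2/\pi)\log M+O(1)$. Our first bound holds for all $p$ and $M$.

**PROPOSITION 1:** Suppose that $E\,N(s)\le L\,E\,N(h)$ for every seminorm $N$ on $\mathbb R^p$. Then

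$$b_M\ \ge\ \frac{E\|h\|}{L\,\kappa(M)}.$$

Recall that $E\|h\|\sim\sqrt p$. Call the score *$K$-sub-Gaussian* if $E\exp(a's)\le\exp(K^2\|a\|^2/2)$ for all $a$. Talagrand's (1987) comparison theorem states that in this case

$$E\sup_{a\in\mathcal A}a's\ \le\ CK\,E\sup_{a\in\mathcal A}a'h$$

for every bounded set $\mathcal A\subset\mathbb R^p$ [see Vershynin (2018), Section 8.6]. Proposition 1 then applies with $L=CK$, and the resulting bound has the right order.

**PROPOSITION 2:** For every $K$ there is a constant $C_K$ with the following property. If the score is $K$-sub-Gaussian, $p\ge C_K$ and $M\ge p^{12}$, then

$$C_K^{-1}\max\Big\{1,\frac{\sqrt p}{\log M}\Big\}\ \le\ b_M\ \le\ C_K\max\Big\{1,\frac{\sqrt p}{\log M}\Big\}.$$

The components of the score need not be independent or symmetric. An example is the Logit model with sub-Gaussian regressors and an information matrix bounded away from singularity. Some restriction on the model is unavoidable [2].

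In these models, a number of moments polynomial in $p$ can improve on $\sqrt p$ only by a factor of order $\log p$. On the other hand, the effect of the dimension disappears with far fewer moments than are needed to discretize the set of directions.

## 4. Optimal moment systems

For exact results we consider a sequence of models indexed by $p$, of the following type.

**ASSUMPTION G:** $z=(w,x)$, where $x$ is $N(0,I_p)$ and independent of the random vector $w$. The score is $s=r(w)\,x$, with $Er^2=1$. The function $r$ and the distribution of $w$ do not depend on $p$.

The Gaussian location model corresponds to $r=1$. In linear regression with Gaussian regressors, $w$ is the error and $r$ is its location score. The assumption also covers the coefficients of $p$ additional independent Gaussian regressors in a Logit, Probit or Tobit model, evaluated at zero with the other parameters held fixed.

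For $0\le\omega<\infty$, let $\mathcal E_\omega$ be the set of bounded real functions on the line whose Fourier transform, in the sense of distributions, is supported in $[-\omega,\omega]$. By the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems these are, up to null sets, the bounded real functions with an entire extension satisfying

$$|\chi(t+iy)|\le\|\chi\|_\infty\,e^{\omega|y|}.\tag{4}$$

Let $\mathcal E_\infty$ be the set of all bounded measurable functions.

Let $M=M_p$, and let $\omega_p$ be given by (1). We call $(v,b^{(p)})$ *asymptotically attainable* if there are systems of size $M_p$ that attain $(v+o(1),\,b^{(p)}(1+o(1)))$ as $p\to\infty$.

**PROPOSITION 3:** Let Assumption G hold, and let $v$, $b$ and $\gamma$ be finite positive constants. Let $t$ be $N(0,1)$ and independent of $w$.

(a) Suppose that $\omega_p\to0$ and $\log M/\log p\to\infty$. Then $(v,\gamma/\omega_p)$ is asymptotically attainable if and only if there is a function $\vartheta(w)$ with

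$$E\,\vartheta r=1,\qquad E\,\vartheta^2\le v,\qquad|\vartheta|\le\gamma.\tag{5}$$

In particular,

$$b_M\ \sim\ \frac{\pi\sqrt p}{2\,E|r|\,\log M}.\tag{6}$$

(b) Suppose that $\omega_p\to\omega\in(0,\infty]$. Then $(v,b)$ is asymptotically attainable if and only if there is a function $\chi(w,t)$ with

$$E\,\chi\,rt=1,\qquad E\,\chi^2\le v,\qquad|\chi|\le b,\tag{7}$$

$$\chi(w,\cdot)\in\mathcal E_\omega\quad\text{for almost all }w.\tag{8}$$

Conditions (5) are those of Hampel's scalar problem for the residual $r$. In case (a), the IF that we construct for $c'\theta$ behaves like

$$\vartheta(w)\,\sin(\omega_p\,c'x)/\omega_p.$$

In the location model one may take $\vartheta=1$. The smallest sensitivity (6) is then reached with no limiting loss of efficiency.

Conditions (7) are those of Hampel's problem for a single linear combination $c'\theta$, with $t=c'x$. The whole cost of serving all users from the same moments is therefore expressed by (8). In both cases the estimator that we construct depends on $B$ but not on $Q$.

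For $b>1/E|rt|$, Hampel's solution of (7) truncates a multiple of $rt$ at $\pm b$. It is the unique minimizer of the variance, by strict convexity. It is not analytic in $t$ when $r\neq0$, so it violates (8) for every finite $\omega$. Hence *Hampel's optimal pair is asymptotically attainable if and only if $\log M/\sqrt p\to\infty$* [3].

## 5. Some extensions

The preceding results concern estimators that possess an IF. One might hope that a non-differentiable function of the moments could do much better. We now examine this possibility for a finite amount of contamination.

Let $F_\theta=N(\theta,I_p)$, with $\theta$ in the ball $\Theta=\{\theta:\|\theta\|\le D_p\}$. Let $g:\mathbb R^p\to\mathbb R^M$ be a fixed function that is integrable under each $F_\theta$. Consider the functionals

$$\hat\theta(F)=\Phi(E_F\,g),$$

where $\Phi$ is an arbitrary map. They include all minimum distance estimators based on $g$, whatever the norm. The minimax asymptotic bias is

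$$\beta_M(\varepsilon)=\inf_{g,\Phi}\ \sup_{\theta\in\Theta,\ G}\ \big\|\hat\theta\big((1-\varepsilon)F_\theta+\varepsilon G\big)-\theta\big\|,$$

where $G$ ranges over the distributions under which $g$ is integrable.

**PROPOSITION 4:** Fix $\varepsilon_0<1/2$ and let $p\to\infty$. The following bounds hold uniformly in $0<\varepsilon\le\varepsilon_0$.

(a) If $M\to\infty$ and $\pi/(2\omega_p)\le D_p\le\infty$, then

$$\beta_M(\varepsilon)\ \ge\ \frac{1-o(1)}{\omega_p}\,\arcsin\frac{\varepsilon}{1-\varepsilon}.$$

(b) There is a constant $C_0$, depending only on $\varepsilon_0$, such that if $\log M/\log p\to\infty$, $\omega_p\le1/C_0$ and $D_p=o(\sqrt p)$, then

$$\beta_M(\varepsilon)\ \le\ \frac{1+C_0\,\omega_p+o(1)}{\omega_p}\,\arcsin\frac{\varepsilon}{1-\varepsilon}.$$

When both sets of conditions hold and $\omega_p\to0$, we obtain the formula in the Abstract. As $\varepsilon\to0$ its slope agrees with (6). Thus a single functional can achieve in all directions at once what GMM achieves one direction at a time, and no functional can do better.

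Taking $\omega_p$ to be a small constant in (b) shows that $\exp(O(\sqrt p))$ fixed moments give a bias of order $\varepsilon$ on $\Theta$. Part (a) shows that the order $\sqrt p$ of the exponent cannot be reduced.

Our bounds also determine the asymptotically sharp constant in the Gaussian form of Pisier's inequality. For a real normed space $X$ and a function $\psi:\mathbb R^p\to X$, let

$$\mathcal R\psi(x)=\sum_{j=1}^p x_j\,E[h_j\psi(h)].$$

The Gaussian K-convexity constant $K(X)$ is the supremum over $p$ of the norm of $\mathcal R$ on the Gaussian space $L^2(\mathbb R^p;X)$.

**PROPOSITION 5:** If $\dim X\le M$, then $K(X)\le\kappa(M)$. Moreover, $\sup\{K(X):\dim X\le M\}\sim(2/\pi)\log M$ as $M\to\infty$.

## 6. Final remarks

For given $Q$ and $B$, overidentification is useless, because the $p$ components of Peracchi's score are already optimal. It becomes valuable when the metrics are left open, or when the estimator need not be differentiable. In the Gaussian models studied here, its value is summarized by the single number $\omega_p$.

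The results have three limitations. First, they describe influence functions and asymptotic bias, so the sample size tends to infinity before $p$ does. Second, the exact constants require $M$ to grow faster than any power of $p$. For $M=p^a$ with $a\ge12$ we obtain the order of $b_M$ but not its constant, and we have not tried to optimize the exponent 12. Third, the moment systems come from a random construction, which establishes what is attainable but is not meant for computation.

## Appendix

We first prove four lemmas.

**LEMMA 1:** (i) If $g$ attains $(v,b)$, there is a Borel map $c\mapsto\psi_c\in V(g)$ on the unit sphere with

$$E\,\psi_cs=c,\qquad\|\psi_c\|_\infty\le b,\qquad E\,\psi_c^2\le v.\tag{A1}$$

(ii) If for each $c$ some $\psi_c\in V(g)$ satisfies the first two conditions in (A1), then $g$ attains $(\infty,b)$.

**PROOF:** (i) Take $Q=B=cc'+\delta I_p$ in Definition 1. Then $c'\eta$ satisfies (A1), with $b$ and $v$ replaced by $b(1+p\delta)^{1/2}$ and $v(1+p\delta)$. The bounded members of $V(g)$ form a finite-dimensional normed space, so we can pass to a limit as $\delta\to0$. The pairs $(c,\psi_c)$ satisfying (A1) form a compact set, so a Borel selection exists.

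(ii) Let $c_1,\dots,c_p$ be orthonormal eigenvectors of $B$, and put

$$\eta=\sum_i c_i\,\psi_{c_i}.\tag{A2}$$

Then $E\eta s'=I_p$ and $\|\eta\|_B^2=\sum_i(c_i'Bc_i)\psi_{c_i}^2\le b^2\operatorname{trace}B$. ∎

The next lemma is a version for a strip of the Bernstein–Szegő inequality [cf. Boas (1954), Chapter 11].

**LEMMA 2:** Let $f$ be analytic in the strip $|\operatorname{Im}\zeta|<\pi/4$ and bounded there by $\sqrt m$, where $m\ge1$. Suppose that on the real line $f$ is real and $|f|\le1$. Write $\sigma=\sigma(m)$ and $\kappa=\kappa(m)$. Then

$$|f(\zeta)|\le m^{2|\operatorname{Im}\zeta|/\pi}\quad\text{in the strip},\tag{A3}$$

$$f'(\zeta)^2+\sigma^2f(\zeta)^2\le\kappa^2\quad\text{for real }\zeta,\tag{A4}$$

$$f(\zeta)-f(-\zeta)\le2(\kappa/\sigma)\sin(\sigma\zeta)\quad\text{for }0\le\sigma\zeta\le\pi/2.\tag{A5}$$

**PROOF:** Inequality (A3) follows from the three lines theorem.

By translation it is enough to prove (A4) at zero. Fix $a\in(0,\pi)$ and $y\in(0,\pi/4)$, and integrate

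$$\frac{1}{2\pi i}\,\frac{f(\zeta)}{\zeta^2\sin(\sigma\zeta+a)}$$

around a rectangle with horizontal sides $\operatorname{Im}\zeta=\pm y$. Place the vertical sides where $\sigma\operatorname{Re}\zeta+a$ is an odd multiple of $\pi/2$. The sine has modulus at least one on them, so their contribution vanishes as they recede. On the horizontal sides the sine has modulus at least $\sinh(\sigma y)$. Together they contribute at most $\sqrt m/[y\sinh(\sigma y)]$, which tends to $4/\pi$ as $y\to\pi/4$.

The residue at zero is $[f'(0)\sin a-\sigma f(0)\cos a]/\sin^2a$. The other poles are the real points $(n\pi-a)/\sigma$. The moduli of their residues add up to at most $\sigma\sum_{n\in\mathbb Z}(n\pi-a)^{-2}=\sigma/\sin^2a$. Hence

$$|f'(0)\sin a-\sigma f(0)\cos a|\le\sigma+(4/\pi)\sin^2a\le\kappa.$$

Taking the supremum over $a$ gives (A4).

By (A4), the function $\arcsin(\sigma f/\kappa)$ is Lipschitz on the line with constant $\sigma$. Since $|\sin a-\sin a'|\le2|\sin((a-a')/2)|$, this gives (A5). ∎

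**LEMMA 3:** Let $X$ be a real normed space of dimension at most $m$. Let $\psi:\mathbb R^p\to X$ and $\phi:\mathbb R^p\to X^*$ satisfy $E\|\psi(h)\|_X^2\le1$ and $E\|\phi(h)\|_{X^*}^2\le1$. Let $x$ be an independent copy of $h$. Then

$$f(\zeta)=E\,\big\langle\phi(h\tanh\zeta+x\operatorname{sech}\zeta),\ \psi(h)\big\rangle,\qquad\zeta\in\mathbb R,$$

extends to a function that satisfies the hypotheses of Lemma 2, and

$$f'(0)=E\,\langle\phi(x),\mathcal R\psi(x)\rangle=E\,[\langle\phi(x),\psi(h)\rangle\,h'x].$$

**PROOF:** For real $\zeta$ the argument of $\phi$ is $N(0,I_p)$, so $|f|\le1$ by the Cauchy–Schwarz inequality.

By John's (1948) theorem there is a Euclidean norm $|\cdot|$ on $X$ with $|\cdot|\le\|\cdot\|_X\le\sqrt m\,|\cdot|$. Hence $E|\psi|^2\le1$ and $E|\phi|^2\le m$. Let $\psi_j$ and $\phi_j$ be the components of degree $j$ in the Hermite expansions of $\psi$ and $\phi$. Mehler's formula and the Cauchy–Schwarz inequality give

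$$f(\zeta)=\sum_{j\ge0}(\tanh\zeta)^j\,E\langle\phi_j(h),\psi_j(h)\rangle,\qquad\sum_{j\ge0}\big|E\langle\phi_j(h),\psi_j(h)\rangle\big|\le\sqrt m.$$

Since $\tanh$ maps the strip onto the unit disc, the series provides the extension. Its term with $j=1$ gives $f'(0)$. ∎

The last lemma constructs the moment systems. It uses the same conformal map in the opposite direction, which is why the constants in our upper and lower bounds agree. Put $\tau=1-1/p$. For $R>0$ define

$$T(t)=R\operatorname{artanh}(\tau t/R)\quad(|t|\le R),\qquad\omega(m,R)=\frac{2}{\pi R}\log\frac m{p^{11}}.$$

Let $1_R(x)$ be the indicator of $\|x\|\le R$. A product containing this factor is understood to vanish outside the ball.

**LEMMA 4:** Let $p$ exceed an absolute constant, and let $m$ be an integer with $p^{11}\le m\le e^p$. There is a space $W$ of bounded measurable functions on $\mathbb R^p$, of dimension at most $m$, with the following property. For all unit vectors $c_1,c_2$ and all $\chi_i\in\mathcal E_{\nu_i}$ with $\nu_1+\nu_2\le\omega(m,R)$, the function

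$$\chi_1(T(c_1'x))\;\chi_2(T(c_2'x))\;1_R(x)$$

is within $p^{-2}\|\chi_1\|_\infty\|\chi_2\|_\infty$ of a member of $W$ in the supremum norm.

**PROOF:** Write $u=x/R$. For $\|u\|\le1$ consider the Poisson kernel

$$P(u;c,\alpha)=1+2\sum_{j\ge1}\tau^j(c'u)^j\cos j\alpha,\qquad 0\le\alpha\le2\pi.$$

It is bounded by $2p$, and is Lipschitz with constant $2p^2$ in each of its three arguments. It is the inner product of the two Hilbert space vectors

$$1\oplus\bigoplus_{j\ge1}\tau^{j/2}u^{\otimes j},\qquad 1\oplus\bigoplus_{j\ge1}2\tau^{j/2}\cos(j\alpha)\,c^{\otimes j},$$

whose norms are at most $\sqrt p$ and $2\sqrt p$. Put $\xi=(c_1,\alpha_1,c_2,\alpha_2)$. Taking tensor products, we get

$$P(u;c_1,\alpha_1)\,P(u;c_2,\alpha_2)=\langle U(u),Y(\xi)\rangle,\qquad\|U\|\le p,\quad\|Y\|\le4p.\tag{A6}$$

Choose $1/m$-nets for the ranges of $u$ and $\xi$. Their total size $n$ can be taken to satisfy $\log n\le Cp\log m\le Cp^2$. Let $\hat u$ and $\hat\xi$ denote nearest net points, chosen measurably.

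We use the lemma of Johnson and Lindenstrauss (1984) in its inner product form. Given $n$ vectors in a Hilbert space, there is a linear map $J$ into $\mathbb R^m$ that changes the inner product of any two of them by at most $C(\log n/m)^{1/2}$ times the product of their norms. Apply it to the vectors $U(\hat u)$ and $Y(\hat\xi)$. Together with the Lipschitz bounds, it shows that (A6) differs from $\langle JU(\hat u),JY(\hat\xi)\rangle$ by at most $Cp^3/\sqrt m$, for all $u$ and $\xi$. Let $W$ be spanned by the $m$ components of $JU(\hat u)\,1_R(x)$.

The function $f_i(\zeta)=\chi_i(R\operatorname{artanh}\zeta)$ is analytic in the unit disc and real on the real diameter. By (4), it is bounded by $\|\chi_i\|_\infty\exp(\pi\nu_iR/4)$. Poisson's formula, applied to its boundary values, gives

$$\chi_i(T(c_i'x))=f_i(\tau c_i'u)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}f_i(e^{i\alpha})\,P(u;c_i,\alpha)\,d\alpha.$$

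Multiply the two formulas and replace (A6) by its approximation. The result belongs to $W$. The error, divided by $\|\chi_1\|_\infty\|\chi_2\|_\infty$, is at most

$$Cp^3m^{-1/2}\exp[\pi\,\omega(m,R)\,R/4]=Cp^{-5/2}\le p^{-2}.\qquad∎$$

Taking $\chi_2=1$ covers a single factor. We shall also use the bound

$$|\sin(\nu T(t))|/\nu\le2|t|\qquad\text{if }\nu R\ge1\text{ and }|t|\le R.\tag{A7}$$

For $|t|\le R/2$ it follows from $|T(t)|\le2|t|$. Otherwise it follows from $1/\nu\le R$.

**PROOF OF PROPOSITION 1:** Suppose that $g$ attains $(\infty,b)$. Let $X$ be the space of bounded members of $V(g)$, with the supremum norm. With $\psi_c$ from Lemma 1, put

$$\psi(h)=\psi_{h/\|h\|}/b,\tag{A8}$$

so that $\|\psi(h)\|_X\le1$. Let $v_j=E[h_j\psi(h)]\in X$. By (A1) and the hypothesis,

$$\frac{E\|h\|}b=E\sum_js_j(z)\,v_j(z)\ \le\ E\Big\|\sum_js_jv_j\Big\|_X\ \le\ L\,E\|\mathcal R\psi(h)\|_X.\tag{A9}$$

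In Lemma 3, let $\phi(x)$ be a measurably chosen norming functional for $\mathcal R\psi(x)$. The last expectation in (A9) is then $f'(0)$, which is at most $\kappa(M)$ by (A4). ∎

**PROOF OF PROPOSITION 2:** The lower bound follows from $b_M\ge1$, Proposition 1 and Talagrand's theorem.

For the upper bound, note that $E(c's)^4\le CK^4$. Let $A$ be a large constant, to be chosen in terms of $K$, and put

$$m=\min\{M,\lfloor e^p\rfloor\},\qquad R=A\sqrt p,\qquad\nu=\min\{\omega(m,R),A^{-2}\}.$$

For large $p$ we have $m\ge p^{12}$. Hence $\nu R\ge1$ and $\omega(m,R)\ge\log m/(6\pi A\sqrt p)$. Consider

$$u_c=\nu^{-1}\sin(\nu T(c's))\,1_R(s).$$

The event $\{|c's|\le A,\ \|s\|\le R\}$ has probability at least $1-2/A^2$. On this event, for large $p$,

$$|u_c-c's|\le\sup_{|t|\le A}|T(t)-t|+\nu^2(2A)^3/6\le2/A.$$

By (A7), $|u_c-c's|\le3|c's|$ everywhere. Thus $E(u_c-c's)^2\le4/A^2+CK^2/A$. Choose $A$ so that this is at most $1/16$.

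Let $g(z)$ be a basis of the space $W$ of Lemma 4, evaluated at $s(z)$. Its span contains a function $\tilde u_c$ within $p^{-2}/\nu\le Rp^{-2}$ of $u_c$. For large $p$ we then have $E(\tilde u_c-c's)^2\le1/4$. Since $Ess'=I_p$, the centered function $\psi=\tilde u_c-E\tilde u_c\in V(g)$ satisfies

$$\|E\psi s-c\|\le1/2,\qquad\|\psi\|_\infty\le3/\nu.$$

Apply the same construction, suitably scaled, to the remainder $c-E\psi s$, and iterate. The resulting series converges to some $\psi_c\in V(g)$ with $E\psi_cs=c$ and $\|\psi_c\|_\infty\le6/\nu$. By Lemma 1(ii), $b_M\le6/\nu$, which gives the stated bound. ∎

**PROOF OF PROPOSITION 3:** *Necessity.* Suppose that systems of size $M$ attain $(v_p,\bar b_p)$, where $v_p\to v$. In case (a), $\bar b_p\sim\gamma/\omega_p$, and in case (b), $\bar b_p\to b$. Define $X$ and $\psi(h)$ as in (A8), with $\bar b_p$ in place of $b$.

Put $c=h/\|h\|$ and $t=c'x$. Then $t$ is $N(0,1)$ and independent of $(h,w)$. Define

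$$\chi_p(w,t)=E[\psi_c(w,x)\mid w,t],\qquad\vartheta_p(w)=E[\psi_c(w,x)\,t\mid w].$$

By (A1) and the Cauchy–Schwarz inequality,

$$E\chi_p\,rt=E\vartheta_p\,r=1,\qquad E\vartheta_p^2\le E\chi_p^2\le v_p,\qquad|\chi_p|\le\bar b_p.$$

In case (a), fix $w$ and apply Lemma 3 with $\phi(x)$ equal to evaluation at $(w,x)$. Since $\|h\|$ is independent of $c$, we have $f'(0)=\vartheta_p(w)\,E\|h\|/\bar b_p$. By (A4),

$$|\vartheta_p|\le\bar b_p\,\kappa(M)/E\|h\|\to\gamma.$$

Any weak limit point of $\vartheta_p$ in $L^2$ therefore satisfies (5).

In case (b), pass to a subsequence along which $\chi_p$ converges weakly in $L^2$. The limit $\chi$ satisfies (7). It remains to prove (8) when $\omega$ is finite.

Fix a measurable function $a(w)$ with $|a|\le1$. Let $\phi(x)$ be the functional on $X$ that sends $\psi$ to the expectation over $w$ of $a(w)\psi(w,x)$. Let $f_p$ be the function given by Lemma 3, and put $H_p(y)=\bar b_pf_p(y/\sqrt p)$. By (A3),

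$$|H_p(y)|\le\bar b_p\exp(\omega_p|\operatorname{Im}y|)\qquad\text{for }|\operatorname{Im}y|<\pi\sqrt p/4.\tag{A10}$$

Now fix a real $y$ and let $\rho=\tanh(y/\sqrt p)$. Given $h$, the argument of $\phi$ in Lemma 3 has distribution $N(\rho h,(1-\rho^2)I_p)$. Its Kullback–Leibler divergence from $N(yc,I_p)$ is

$$\tfrac12(\rho\|h\|-y)^2+O(p\rho^4),$$

whose expectation tends to zero. By Pinsker's inequality we may replace the first distribution by the second, at a cost $o(1)$. The second has density $\exp(yt-y^2/2)$ with respect to $N(0,I_p)$. Therefore

$$H_p(y)=E\big[a(w)\chi_p(w,t)\,e^{yt-y^2/2}\big]+o(1)\ \longrightarrow\ H(y)=E\,\chi_a(y+t),$$

where $\chi_a(\cdot)=E[a(w)\chi(w,\cdot)]$.

By (A10) and Vitali's theorem, $H$ extends to an entire function bounded by $b\exp(\omega|\operatorname{Im}y|)$. Its Fourier transform is thus supported in $[-\omega,\omega]$. But $H$ is the convolution of $\chi_a$ with the Gaussian density, whose Fourier transform has no zeros. Hence $\chi_a\in\mathcal E_\omega$.

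Let $k$ be a function whose Fourier transform is smooth and has compact support outside $[-\omega,\omega]$. We have shown that $\int\chi_ak=0$ for every $a$. So $\int\chi(w,t)k(t)\,dt=0$ for almost all $w$. Using a countable family of such $k$ that is dense among them in $L^1$, we obtain (8).

*Sufficiency.* By a diagonal argument it is enough to attain pairs within an arbitrarily small relative error of the given one. We may therefore simplify $\vartheta$ and $\chi$ as follows.

First replace $\chi$ by its odd part in $t$, which preserves (7) and (8). Next average $\vartheta$, or $\chi(\cdot,t)$, over the cells of a partition of the range of $w$ into $n$ sets. Choose the partition so that the cell averages of $r$ are close to $r$ in $L^2$. This preserves all the constraints except the equality, which changes arbitrarily little.

In case (b) we make one more change. If $\omega$ is finite, replace $\chi(w,t)$ by $\chi(w,(1-\delta)t)$. If $\omega=\infty$, convolve it in $t$ with a Fejér kernel. The bound $|\chi|\le b$ is preserved, and by dominated convergence the two expectations in (7) change arbitrarily little. We may thus assume that $\chi(w,\cdot)\in\mathcal E_\nu$ for some $\nu<\omega$.

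Put

$$R=\sqrt p+p^{1/4},\qquad m=\min\{\lfloor(M-p)/n\rfloor,\lfloor e^p\rfloor\}.$$

In case (b), $\omega(m,R)\ge\nu$ for large $p$. In case (a), set $\nu=\omega(m,R)$, which is asymptotic to $\omega_p$, and $\chi(w,t)=\vartheta(w)\sin(\nu t)/\nu$. In both cases $\|\chi\|_\infty=O(\sqrt p)$. Define

$$u_c(w,x)=\chi(w,T(c'x))\,1_R(x).$$

Reflections of $x$ show that $Eu_cs=\alpha_pc$ for a scalar $\alpha_p$, and that $Eu_cu_{\tilde c}=0$ when $c$ and $\tilde c$ are orthogonal. Neither $\alpha_p$ nor $Eu_c^2$ depends on $c$. Moreover $T(t)\to t$ and $E1_R\to1$. By dominated convergence, using (A7) in case (a), the pair $(\alpha_p,Eu_c^2)$ tends to $(E\vartheta r,E\vartheta^2)$ in case (a), and to $(E\chi rt,E\chi^2)$ in case (b).

Let $g$ consist of two groups of functions. The first contains the products of the $n$ cell indicators with the odd parts of a basis of $W$. The second contains the $p$ components of $q=\operatorname{sign}(r)\,x/\|x\|$. There are at most $M$ functions. All are odd in $x$, and so have mean zero.

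By Lemma 4, some $\tilde u_c\in V(g)$ is within $p^{-2}\|\chi\|_\infty$ of $u_c$. The vector $e_c=E(\tilde u_c-u_c)s$ then has norm at most $p^{-2}\|\chi\|_\infty$. Also $Eqs'=\mu I_p$, where $\mu=E|r|\,E\|x\|/p$ is of order $p^{-1/2}$. Hence

$$\psi_c=(\tilde u_c-e_c'q/\mu)/\alpha_p$$

belongs to $V(g)$ and satisfies, uniformly in $c$,

$$E\psi_cs=c,\qquad\|\psi_c-u_c/\alpha_p\|_\infty=O(p^{-3/2})\,\|\chi\|_\infty=O(1/p).$$

Given $B$, define $\eta$ by (A2). Then

$$\gamma^*(\eta,B)\le(1+o(1))\,\alpha_p^{-1}\|\chi\|_\infty\,(\operatorname{trace}B)^{1/2}.$$

Further, $\eta$ is uniformly within $O(p^{-1/2})$ of $\sum_ic_iu_{c_i}/\alpha_p$ in the Euclidean norm. The latter has variance matrix $(Eu_c^2/\alpha_p^2)I_p$. So the largest eigenvalue of $AV(\eta)$ is at most $Eu_c^2/\alpha_p^2+o(1)$, which gives the required bound for every $Q$.

Finally, $\vartheta=\operatorname{sign}(r)/E|r|$ gives the upper bound in (6). The lower bound is Proposition 1 with $L=E|r|$. ∎

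**PROOF OF PROPOSITION 4:** Write $\bar\varepsilon=\varepsilon/(1-\varepsilon)$, and let $E_\theta$ denote expectation under $F_\theta$.

(a) We use the classical device of two indistinguishable parameter values [cf. He and Simpson (1993)]. Given $g$, let $X$ be the space of bounded functions in the span of $1$ and the components of $g$, with the supremum norm. Define

$$\Delta(\theta)=\tfrac12\max\{E_\theta\psi-E_{-\theta}\psi:\ \psi\in X,\ \|\psi\|_\infty\le1\}.$$

We claim that if $\Delta(\theta)<\bar\varepsilon$, then $F_\theta$ and $F_{-\theta}$ have $\varepsilon$-contaminations under which $g$ has the same expectation.

Let $\mathcal C$ be the convex hull of the range of $g$. The claim holds if $y=(E_\theta g-E_{-\theta}g)/\bar\varepsilon$ belongs to $\mathcal C-\mathcal C$. Suppose that it does not. The vector $y$ lies in the linear span of this convex set. Separation within that span gives a vector $a$ with

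$$a'y\ \ge\ \sup a'g-\inf a'g\ >\ 0.$$

Thus $a'g$ is bounded. Centering it at its midrange and rescaling gives $\Delta(\theta)\ge\bar\varepsilon$. This proves the claim. Consequently, if $\theta\in\Theta$ and $\Delta(\theta)<\bar\varepsilon$, every functional based on $g$ has maximum bias at least $\|\theta\|$.

Let $\sigma=\sigma(M+1)$ and $\kappa=\kappa(M+1)$. Fix $\delta\in(0,1)$ and put $\ell=(1-\delta)\,\sigma^{-1}\arcsin\bar\varepsilon$. In Lemma 3, let $\psi(h)$ be a measurably chosen maximizer for $\Delta(\ell h)$, and let $\phi(x)$ be evaluation at $(1+\ell^2)^{1/2}x$. At $\zeta=\pm\operatorname{arsinh}\ell$, the point of evaluation is $\pm\ell h+x$. Since $\operatorname{arsinh}\ell\le\ell$, (A5) gives

$$E\,\Delta(\ell h)\ \le\ (\kappa/\sigma)\sin(\sigma\ell)\ \le\ (\kappa/\sigma)(1-\delta')\,\bar\varepsilon,$$

where $\delta'>0$ depends only on $\delta$.

Now $\kappa/\sigma\to1$, the function $\Delta$ is non-negative, and the event $\big|\|h\|-\sqrt p\big|\le p^{1/4}$ has probability tending to one. So for large $p$ some $h$ in this event has $\Delta(\ell h)<\bar\varepsilon$. The point $\theta=\ell h$ has norm $(1-\delta+o(1))\,\omega_p^{-1}\arcsin\bar\varepsilon$, and therefore lies in $\Theta$. Since $\delta$ is arbitrary, (a) follows.

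(b) Put $R=\sqrt p+D_p+p^{1/4}$ and $\omega=\omega(M,R)$, so that $\omega\sim\omega_p$. Let $g$ be a basis of the space $W$ of Lemma 4, with $m=M$. Given a value $y$ of $E_Fg$, let $S(y)$ be the set of $\theta\in\Theta$ for which some $\varepsilon$-contamination of $F_\theta$ produces $y$. Let $\Phi(y)$ be the center of the smallest ball containing $S(y)$.

We must bound the radius of this ball. By Helly's theorem it is enough to bound the circumradius $d>0$ of an arbitrary finite subset of $S(y)$. The circumcenter $\bar\theta$ of such a subset is a convex combination of at most $p+1$ of its points at distance $d$. Hence there are unit vectors $c_i$ and weights $\lambda_i\ge0$ with

$$\theta_i=\bar\theta+d\,c_i\in S(y),\qquad\sum_i\lambda_i=1,\qquad\sum_i\lambda_ic_i=0.$$

Put $\nu=\min\{\omega,\pi/(2d)\}$. Since $d\le D_p$, we have $\nu\ge p^{-1/2}$ for large $p$.

*Step 1: a partition of unity.* Given real functions $\varphi_j$, which we call phases, define

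$$a_i=\sin\varphi_i+\sum_j\lambda_j(\cos\varphi_j-\sin\varphi_j),\qquad k_i=1+a_i^2-\sum_j\lambda_ja_j^2.$$

Then

$$\sum_i\lambda_ia_i^2=\Big(\sum_j\lambda_j\cos\varphi_j\Big)^2+\sum_j\lambda_j\sin^2\varphi_j-\Big(\sum_j\lambda_j\sin\varphi_j\Big)^2\le1.$$

It follows that

$$k_i\ge a_i^2\ge0,\qquad\sum_i\lambda_ik_i=1.\tag{A11}$$

These relations remain true if every $a_i$ is multiplied by $1_R$. Each $k_i-1$ is a linear combination of products of two sines or cosines of the phases. The absolute values of the coefficients add up to at most 18.

*Step 2: linear phases.* Let $a_i^\circ$ and $k_i^\circ$ correspond to $\varphi_j^\circ(z)=(\nu/2)\,c_j'(z-\bar\theta)$. Clearly $k_i^\circ(\bar\theta)=1$.

Put $\alpha=\nu d/2\le\pi/4$. The function $\cos\alpha t-\sin\alpha t$ is concave on $[-1,1]$, so it lies above its chord $\cos\alpha-t\sin\alpha$. Apply this at $t=c_j'c_i$ and use $\sum_j\lambda_jc_j=0$. We get $a_i^\circ(\theta_i)\ge\sin\alpha+\cos\alpha$. By (A11),

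$$k_i^\circ(\theta_i)-k_i^\circ(\bar\theta)\ \ge\ \sin(\nu d).\tag{A12}$$

*Step 3: phases available from $g$.* Let $k_i$ correspond to

$$\varphi_j(z)=(\nu/2)\,[T(c_j'z)-T(c_j'\bar\theta)],$$

with every $a_i$ multiplied by $1_R$. Lemma 4 applies to each product, with $\nu_1=\nu_2=\nu/2$. Replacing each product by its approximation gives functions $\tilde k_i$ in the span of $1$ and $g$ with

$$\|\tilde k_i-k_i\|_\infty\le18p^{-2},\qquad\tilde k_i\ge-18p^{-2},\qquad\sum_i\lambda_i\tilde k_i=1.$$

The expectation of $\tilde k_i$ is determined by $y$. Since $\theta_i\in S(y)$, it is at least $(1-\varepsilon)E_{\theta_i}\tilde k_i-18\varepsilon p^{-2}$. Average over $i$, and use $\sum_i\lambda_iE_{\bar\theta}\tilde k_i=1$. This gives

$$\sum_i\lambda_i\big(E_{\theta_i}\tilde k_i-E_{\bar\theta}\tilde k_i\big)\ \le\ \bar\varepsilon\,(1+18p^{-2}).\tag{A13}$$

*Step 4: comparison.* We show that, uniformly for $\theta$ on the segment from $\bar\theta$ to $\theta_i$,

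$$\|\nabla_\theta E_\theta\tilde k_i-\nabla k_i^\circ(\theta)\|\le(C\omega+o(1))\,\nu.\tag{A14}$$

Let $T^*$ agree with $T$ for $|t|\le D_p+p^{1/4}$, and extend it linearly with continuous derivative. Since $D_p=o(\sqrt p)$, we have $\delta_p=\sup_t|dT^*/dt-1|\to0$. Define $\varphi_j^*$ and $k_i^*$ as in Step 3, but with $T^*$ in place of $T$ and without the factor $1_R$.

The functions $k_i$ and $k_i^*$ are bounded by an absolute constant. They agree unless $\|z\|>R$, or $|c_j'z|>D_p+p^{1/4}$ for some $j$. By Gaussian concentration, this event has $F_\theta$-probability at most $(2p+3)e^{-\sqrt p/2}$. Every bounded function $k$ satisfies

$$\|\nabla_\theta E_\theta k\|=\|E_\theta[k(z)(z-\theta)]\|\le(E_\theta k^2)^{1/2}.$$

Hence replacing $\tilde k_i$ by $k_i^*$ in (A14) costs $O(p^{-2})=o(\nu)$.

Next, $\nabla_\theta E_\theta k_i^*=E\,\nabla k_i^*(\theta+h)$. For large $p$ the phases satisfy

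$$\|\nabla\varphi_j^*-\nabla\varphi_j^\circ\|\le\nu\delta_p,\qquad|\varphi_j^*(\theta+h)-\varphi_j^\circ(\theta)|\le\nu\,(\delta_pd+|c_j'h|).$$

Differentiating each product in $k_i^*$ and $k_i^\circ$, we find

$$E\,\|\nabla k_i^*(\theta+h)-\nabla k_i^\circ(\theta)\|\le C\nu\,(\delta_p+\delta_p\nu d+\nu).$$

Since $\nu d\le\pi/2$ and $\nu\le\omega$, this proves (A14).

*Step 5: conclusion.* Integrate (A14) along each segment, and combine the result with (A12) and (A13). We obtain

$$\sin(\nu d)\le\bar\varepsilon\,(1+18p^{-2})+(C\omega+o(1))\,\nu d.$$

Now $\nu d\le(\pi/2)\sin(\nu d)$. If $C_0$ is large enough, it follows that

$$\sin(\nu d)\le\bar\varepsilon\,(1+C\omega_p+o(1)),$$

and that the right hand side is bounded away from one for $\varepsilon\le\varepsilon_0$. Then $\nu d<\pi/2$, so $\nu=\omega$. The function $\arcsin$ is Lipschitz on compact subsets of $[0,1)$, and $\bar\varepsilon\le\arcsin\bar\varepsilon$. After enlarging $C_0$ if necessary, we conclude that

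$$\omega d\le(1+C_0\,\omega_p+o(1))\arcsin\bar\varepsilon.\qquad∎$$

**PROOF OF PROPOSITION 5:** Lemma 3 and (A4) give $E\langle\phi(x),\mathcal R\psi(x)\rangle\le\kappa(M)$ for all $\psi$ and $\phi$ in the unit balls of the two $L^2$ spaces. By duality, $K(X)\le\kappa(M)$.

For the lower bound take $p=\lceil(\log M)^3\rceil$ and $r=1$. Then $\omega_p\to0$ and $\log M/\log p\to\infty$. The construction for Proposition 3(a) gives a system attaining $(\infty,b)$ with $b\sim1/\omega_p$. For the corresponding space $X$, (A9) with $L=1$ yields

$$K(X)\ \ge\ E\|h\|/b\ \sim\ (2/\pi)\log M.\qquad∎$$

## Footnotes

[1] Let $D=E\,gs'$, so that (2) requires $AD=I_p$. The weighting matrix $\Omega=A'A+(I-DA)'(I-DA)$ is p.d. and satisfies $D'\Omega=A$. The GMM estimator with this weighting matrix therefore has the IF (2).

[2] By Kashin's (1977) theorem, the uniform distribution on $2p+2$ points carries a $(p+1)$-dimensional space of functions on which the $L^1$ and $L^2$ norms agree up to an absolute constant. Take as the score $p$ orthonormal members of this space with mean zero. By duality, each $c$ then has a centered $\psi_c$ with $E\psi_cs=c$ and $\|\psi_c\|_\infty\le C$. The indicators of the points give $b_{2p+2}\le C$.

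[3] If $\omega_p$ is bounded along a subsequence, enlarge $M$ so that it converges there to a finite positive limit. The proof of Proposition 3(b) applies along that subsequence.
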